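\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Reg}{\mathcal{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ellhat}{\widehat{\ell}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}
\allowdisplaybreaks

\title{Equipping Experts with Long-term Memory of Patterns:\\ A Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

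\begin{document}
\maketitle

\begin{abstract}
We determine when a polynomial-time algorithm for the expert problem can profit from remembering recurring \emph{patterns} of actions. The benchmark is produced by an unknown machine with $N$ states, which jumps to an arbitrary state at most $S-1$ times in $T$ rounds. Relearning the machine after each jump gives regret $\otil(\min\{T,\sqrt{SNT}\})$, while exponential time gives $\otil(\sqrt{(S+N)T})$. Let $S=T^\sigma$ and $N=T^\nu$ with $\sigma,\nu\in(0,1)$. If $\nu<\min\{\sigma,1/2\}$, we beat relearning by a polynomial factor in polynomial time, for arbitrary losses and with regret polylogarithmic in the number of actions. Under the planted clique conjecture, this is impossible for every other pair $(\sigma,\nu)$. The same threshold governs compressible benchmarks: sublinear regret against all action sequences with $T^\zeta$ Lempel--Ziv phrases is efficiently achievable for $\zeta<1/2$ and, under the conjecture, not for $\zeta>1/2$.
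\end{abstract}

\section{Introduction}
\label{sec:intro}

In this work, we ask how much an efficient online learner can remember. We study the expert problem, in which a learner repeatedly picks one of $K$ actions and then sees the losses of all of them. After $T$ rounds its loss is compared with that of a benchmark sequence of actions.

If the benchmark consists of $S$ constant segments, regret $\order(\sqrt{TS\ln(TK)})$ is achievable~\citep{HW98}. Bousquet and Warmuth~\citep{BW02} showed that when only $n$ distinct actions occur, an efficient learner has to identify each of them just once. Zheng, Luo, Diakonikolas and Wang~\citep{ZLDW19} obtained this long-term memory guarantee from a black-box reduction, in the form
\begin{equation}
\order\big(\sqrt{T(S\ln T+n\ln K)}\big). \label{eqn:classical}
\end{equation}
Later work refined the bound and extended it to multitask and kernel settings~\citep{RH21,HPT20}.

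One motivation given in~\citep{ZLDW19} is periodic data. Yet bound~\eqref{eqn:classical} charges for every change of action, however predictable, and so memory saves only a logarithmic factor. A benchmark that keeps replaying a few fixed schedules may change its action in every round, in which case~\eqref{eqn:classical} says nothing. To compete with it, the learner must remember the schedules.

We model such a benchmark by an unknown deterministic machine with $N$ states, each labeled by an action. The machine runs on its own, except for at most $S-1$ jumps to arbitrary states. The setting of~\citep{BW02,ZLDW19} is the case where every state leads back to itself. There are two natural baselines:
\begin{align}
&\otil\big(\min\{T,\sqrt{SNT}\}\big) &&\text{in polynomial time, by relearning after each jump,} \label{eqn:relearn}\\
&\otil\big(\sqrt{(S+N)T}\big) &&\text{in exponential time, by running Hedge over all benchmarks.} \label{eqn:hedge}
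\end{align}
We call~\eqref{eqn:relearn} the \emph{relearning bound}. Memory is now worth a polynomial factor, and it can make the difference between linear and sublinear regret.

Existing efficient methods do not deliver this gain. Algorithms based on hidden Markov models, automata or dynamical models~\citep{KdR08,MY18,HW13} need the dynamics to be given, or to come from a restricted family. Compression-based predictors~\citep{FMG92}, including recent ones with mistake bounds in terms of LZ77 size~\citep{Kosoy26,Avnery26}, observe the sequence that they model. Our learner never observes the benchmark, and half of the actions may look as good as the benchmark action in every round. The closest work is that of Assos, Brahmbhatt and Hazan~\citep{ABH26}. Assuming hardness of hypergraph planted clique, they show that efficient algorithms cannot attain the optimal long-term memory bound for exp-concave losses. They leave open what efficient algorithms can gain from recurrence in that setting.

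\paragraph{Overview of our contributions.}
Our main result is that efficient long-term memory of patterns is possible exactly when $N$ is polynomially smaller than $\min\{S,\sqrt T\}$. Write $U=\min\{T,SN\}$, so that the relearning bound is $\otil(\sqrt{TU})$.

1. For each integer $r\ge1$, we give a deterministic algorithm with running time $(KT)^{\order(r)}$ that needs no knowledge of $S$ or $N$. It attains the relearning bound, and also
\begin{equation}
\otil\Big(N^{\frac1{2r}}\sqrt{ST}+\sqrt{TU}\,\big(N^2/U\big)^{\frac1{4r}}\Big). \label{eqn:main}
\end{equation}
For instance, if $S=T^{3/4}$ and $N=T^{1/4}$, the relearning bound is linear, while $r=2$ gives $\otil(T^{15/16})$. To our knowledge, no efficient improvement over~\eqref{eqn:relearn} for general $K$ has appeared before. (Section~\ref{sec:framework})

2. The condition $N^2\ll U$ in~\eqref{eqn:main} is necessary. Under the planted clique conjecture, when $N^2\ge U$ no efficient algorithm improves the relearning bound by any power of $T$. When both $N^2$ and $SN$ exceed $T$ polynomially, every efficient algorithm has linear regret. (Section~\ref{sec:limits})

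3. These results also settle which LZ77-compressible benchmarks can be tracked efficiently: the threshold is at $\sqrt T$ phrases. Above it, we still obtain sublinear regret if the compression ratio is polynomially larger than $n^2$, where $n$ is the number of distinct actions as in~\eqref{eqn:classical}. (Sections~\ref{sec:lag} and~\ref{sec:limits})

Our algorithm never tries to identify the machine. It forecasts the losses so that its forecast errors have small correlations of order up to $2r$, in the sense of Mauduit and S\'ark\"ozy~\citep{MS97}. A moment argument then shows that such errors cannot align with the output of any small machine. The idea for this step comes from Sarnak's proof that the Chowla conjecture implies M\"obius disjointness from zero-entropy sequences (see~\citep{Tao12}). Related moment certificates appear in work on semi-random planted clique~\citep{BKS23}.

\section{Preliminaries}
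\label{sec:setup}

Let $[m]=\{1,\dots,m\}$ and assume $K,T\ge2$. In round $t$ the learner chooses a distribution $p_t\in\Delta_K$, draws an action $I_t\sim p_t$, and observes $\ell_t\in[0,1]^K$. Its regret against $i_1,\dots,i_T\in[K]$ is
\[
\Reg(i_{1:T})=\sum_{t=1}^T\big(p_t^\top\ell_t-\ell_t(i_t)\big).
\]
Our upper bounds hold for every loss sequence and all benchmarks at once. Our lower bounds concern the expected regret of randomized algorithms on loss sequences fixed in advance. An algorithm is \emph{efficient} if it runs in time polynomial in $K$, $T$ and the bit length of the losses. The notation $\otil$ hides factors polynomial in $r$ and $\ln(KT)$. We write $\one_a$ for the $a$-th basis vector, and \emph{progression} means a nonempty finite arithmetic progression of integers.

\paragraph{Benchmarks with recurring patterns.}
For $S,N\le T$, we call $i_{1:T}$ an \emph{$(S,N)$-sequence} if there are maps $f:[N]\to[N]$ and $o:[N]\to[K]$ and states $x_1,\dots,x_T\in[N]$ such that
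\[
i_t=o(x_t)\ \text{ for all } t,\qquad\text{and}\qquad \sum_{t=2}^T\one\{x_t\ne f(x_{t-1})\}\le S-1 .
\]
The jumps divide $[T]$ into at most $S$ \emph{segments}. Examples include $S$ switches among periodic schedules of total period $N$, and concatenations of $S$ excerpts from a text of length $N$. There are at most $(NK)^N(TN)^S$ such sequences, which gives~\eqref{eqn:hedge}.

\paragraph{Compressible benchmarks.}
A sequence \emph{has $z$ phrases} if it can be cut into at most $z$ pieces, each of which is a single symbol or also occurs at an earlier starting position. Overlap with the earlier occurrence is allowed. The least such $z$ is the LZ77 size~\citep{ZL77}.

\paragraph{Planted clique.}
Let $\calG(M,k)$ be the law of a uniformly random graph on $M$ vertices in which a uniformly random set of $k$ vertices is made a clique. Only our negative results use the following standard conjecture (see~\citep{Jerrum92,BBH18}), which we state for circuits.

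\begin{conjecture}
\label{con:pc}
For every $\beta<1/2$, no family of randomized polynomial-size circuits distinguishes $\calG(M,k)$ from $\calG(M,0)$ with advantage bounded away from zero along a sequence of pairs $(M,k)$ with $M\to\infty$ and $k\le M^\beta$.
\end{conjecture}

\section{General Framework for Remembering Patterns}
\label{sec:framework}

We first describe a reduction that accepts any family of statistical tests. A simple family already gives sublinear regret for $N\ll\sqrt T$. A second family is needed to beat relearning throughout the range $N\ll\min\{S,\sqrt T\}$.

Algorithm~\ref{alg:main} produces a forecast $\ellhat_t\in\{0,1\}^K$ and records the \emph{residual} $e_t=\ellhat_t-\ell_t\in[-1,1]^K$. A \emph{test} $j$ consists of a nonempty set $\calI_j\subseteq[T]$ and a rule that computes, from $e_1,\dots,e_{t-1}$, a vector $h_{t,j}\in\mathbb R^K$ with $\|h_{t,j}\|_1\le\one\{t\in\calI_j\}$. The test bets that $h_{t,j}^\top e_t$ will be positive, and its weight follows the Prod update~\citep{CMS07}. The learner favors the actions on which the total bet is positive.

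\begin{algorithm}[t]
\caption{A Reduction from Regret to Tests on Residuals}
\label{alg:main}
\textbf{Input}: tests $j=1,\dots,J$\\
\textbf{Initialize}: $W_0(j)=1/J$ and $\eta_j=1/\big(2\lceil\sqrt{|\calI_j|}\,\rceil\big)$ for each $j$\\
\For{$t=1,\dots,T$}{
Compute $v_t=\sum_j\eta_jW_{t-1}(j)h_{t,j}$ and $Z_t=\sum_i\max\{v_t(i),0\}$\\
Play $p_t(i)=\max\{v_t(i),0\}/Z_t$, or the uniform distribution if $Z_t=0$\\
Set $\ellhat_t(i)=0$ if $Z_t\ge1$ and $v_t(i)>0$, and $\ellhat_t(i)=1$ otherwise\\
Receive $\ell_t$ and set $e_t=\ellhat_t-\ell_t$\\
Update $W_t(j)=W_{t-1}(j)\,(1+\eta_jh_{t,j}^\top e_t)$ for each $j$
}
\end{algorithm}

\begin{lemma}
\label{lem:reduction}
Let $\Gamma=5\lceil\ln(J(T+1))\rceil$. For every benchmark and every test $j$, Algorithm~\ref{alg:main} ensures
\[
\Reg(i_{1:T})\le1+\sum_{t=1}^Te_t(i_t)
\qquad\text{and}\qquad
\sum_{t=1}^Th_{t,j}^\top e_t\le\Gamma\sqrt{|\calI_j|}.
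\]
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. The reduction is a form of defensive forecasting~\citep{VTS05}. It is close to best responding to unbiased predictions~\citep{NRRX23} and to the removal of constraints in~\citep{CO18}. The scores $v_t(i)$ take the place of the confidence-weighted scores of~\citep{ZLDW19}. There, the confidence in an action is learned by a switching algorithm, which pays whenever the action is turned on or off. Here it can be inferred from the past residuals of other actions.

\subsection{A simple family of tests}
\label{sec:lag}

Fix $r\ge1$ and set $e_t=0$ for $t\le0$. A \emph{lag test} is specified by a progression $\calI\subseteq[T]$, an order $k\in[2r]$, lags $0<d_2<\dots<d_k<T$, actions $a_1,\dots,a_k$, and a sign. It uses
\[
h_t=\pm\one\{t\in\calI\}\Big(\prod_{b=2}^ke_{t-d_b}(a_b)\Big)\one_{a_1}.
\]
There are at most $4T^2(KT)^{2r}$ lag tests. After a shift of the time index, Lemma~\ref{lem:reduction} gives
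\begin{equation}
\label{eqn:lag}
\Big|\sum_{t\in\calI}\prod_{b=1}^ke_{t+d_b}(a_b)\Big|\le\Gamma\sqrt{|\calI|}
\end{equation}
for every progression $\calI$, every $k\in[2r]$, all actions $a_b$, and all distinct integers $d_b$ with $\calI+d_b\subseteq[T]$. This yields our first regret bound (see Appendix~\ref{app:lag} for the proof).

\begin{theorem}
\label{thm:lag}
With the lag tests, Algorithm~\ref{alg:main} ensures for every $(S,N)$-sequence
\[
\Reg(i_{1:T})=\otil\Big(\min\Big\{\sqrt{SNT},\ N^{\frac1{2r}}\sqrt{ST}+T\big(N^2/T\big)^{\frac1{4r}}\Big\}\Big).
\]
\end{theorem}

To see where $\sqrt T$ comes from, suppose the regret is linear. Then the residuals align with the benchmark on a constant fraction of all windows of length $L$. Away from jumps the benchmark shows at most $N$ different words in these windows, so one word $w$ aligns with the residuals at $\Omega(T/N)$ positions. Slide $w$ along the residuals and sum the $2r$-th powers of its alignments. The result is $\Omega(L^{2r}T/N)$. Expanding the power and using~\eqref{eqn:lag} bounds the same sum by roughly $TL^r+L^{2r}\sqrt T$. These estimates conflict once $L^r\gg N$ and $\sqrt T\gg N$.

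The theorem has two consequences for benchmarks that are not presented as deterministic machines.

\begin{corollary}
\label{cor:applications}
The algorithm of Theorem~\ref{thm:lag} has the following guarantees.
\begin{itemize}
\item Let $i_t=o(x_t)$ for an unknown time-homogeneous Markov chain on $N$ states, and let $H$ be the Shannon entropy of $x_{1:T}$ in nats. Then
$\E[\Reg(i_{1:T})]=\otil\big(N^{\frac1{2r}}\sqrt{(H+1)T}+T(N^2/T)^{\frac1{4r}}\big)$,
however the losses depend on the chain.
\item Let $\delta\in(0,1/4)$ and $r=\lceil1/\delta\rceil$. Then $\Reg(i_{1:T})=\otil(T^{1-\delta^2/4})$ for every benchmark with $z\le T^{1/2-2\delta}$ phrases.
\end{itemize}
\end{corollary}

\subsection{Beating relearning on long segments}
\label{sec:cycle}

When $SN<T$, a typical segment goes around a cycle of the machine many times. The relearning bound is then sublinear, and Theorem~\ref{thm:lag} need not improve on it. The reason is that the advantage of the benchmark is spread thinly over the repetitions, and a product of $2r$ weak signals is much weaker still. We therefore add up the repetitions first and multiply afterwards.

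Let $P$ be a period and $R$ a power of two with $PR\le T$. A \emph{$(P,R)$-block} is a set of rounds of the form $Q=\{(m-1)PR+1,\dots,mPR\}\subseteq[T]$ with $m$ an integer. Its \emph{folded residuals} are
\[
\bar e_Q(s,i)=\frac1{\Gamma\sqrt R}\sum_{t\in Q:\ t\equiv s\ (\mathrm{mod}\ P)}e_t(i),\qquad s\in\Z_P,\ i\in[K].
\]
They lie in $[-1,1]$ by~\eqref{eqn:lag}. Let $\bar e_Q^{<t}$ be the same expression with the sum restricted to rounds before $t$, clipped to $[-1,1]$.

A \emph{cycle test} is specified by $P$, $R$, an order $k\in[2r]$, distinct residues $d_1,\dots,d_k\in\Z_P$, actions $a_1,\dots,a_k$, and a sign. It has $\calI=[T]$. For $t$ in a $(P,R)$-block $Q$ it uses
\[
h_t=\pm\frac1k\sum_{b=1}^k\Big(\prod_{b'\ne b}\bar e_Q^{<t}(t-d_b+d_{b'},a_{b'})\Big)\one_{a_b},
\]
and after the last such block it uses $h_t=0$. The two families together contain $J\le8T^2(KT)^{2r}$ tests, so $\Gamma=\order(r\ln(KT))$.\footnote{The residuals have essentially the bit length of the losses, and each weight is a product of at most $T+1$ numbers in $\mathbb Q(\sqrt2)$ of polynomial bit length. For fixed $r$, exact arithmetic therefore takes polynomial time.} Our main upper bound follows (see Appendix~\ref{app:cycle} for the proof).

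\begin{theorem}
\label{thm:main}
Let $U=\min\{T,SN\}$. With the lag tests and the cycle tests, Algorithm~\ref{alg:main} ensures for every $(S,N)$-sequence
\[
\Reg(i_{1:T})=\otil\Big(\min\Big\{\sqrt{TU},\ N^{\frac1{2r}}\sqrt{ST}+\sqrt{TU}\big(N^2/U\big)^{\frac1{4r}}\Big\}\Big).
\]
\end{theorem}

The tests depend only on $K$, $T$ and $r$, so one run satisfies this bound for all $S$ and $N$. It also retains every guarantee that we prove from the lag tests alone.

\section{Limits of Efficient Long-term Memory}
\label{sec:limits}

Theorem~\ref{thm:main} gains nothing over relearning when $N\ge\min\{S,\sqrt T\}$, although~\eqref{eqn:hedge} shows that there is much to gain. We now show that the obstacle is computational.

\paragraph{Negative result.}
Fix $\sigma,\nu\in(0,1)$, let $S=\lfloor T^\sigma\rfloor$ and $N=\lfloor T^\nu\rfloor$, and let $N^2\le K\le T^{\order(1)}$.

\begin{theorem}
\label{thm:lower}
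Assume Conjecture~\ref{con:pc} and fix $\gamma>0$. For every efficient algorithm and all sufficiently large $T$, there are a loss sequence and an $(S,N)$-sequence such that
\[
\E[\Reg(i_{1:T})]\ge\frac1{200}\min\Big\{T,\ \sqrt{T\min\{S,N\}\,N^{1-\gamma}}\Big\}.
\]
Moreover, this benchmark has $N+3S$ phrases.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, arranges the adjacency matrix of a bipartite graph along the diagonals of the loss sequence. A vertex on one side stands for a segment together with a phase. A vertex on the other side stands for an action together with a position in a cycle. A planted clique then becomes a cycle of good actions that returns with unknown phases. Combining the two theorems gives the threshold.

\begin{corollary}
\label{cor:threshold}
The following statements hold. The negative parts assume Conjecture~\ref{con:pc}.
\begin{enumerate}
\item Some efficient algorithm has regret $\order\big(T^{-c}\min\{T,\sqrt{SNT}\}\big)$ against all $(S,N)$-sequences, for some $c>0$, if and only if $\nu<\min\{\sigma,1/2\}$.
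\item Regret $o(T)$ against all $(S,N)$-sequences is efficiently achievable if $\nu<\max\{1/2,1-\sigma\}$, and is not if $\nu>\max\{1/2,1-\sigma\}$.
\item With polynomially many actions, regret $o(T)$ against all benchmarks with $T^\zeta$ phrases is efficiently achievable if $\zeta<1/2$. It is not if $\zeta>1/2$, already for $K=T^2$.
\end{enumerate}
\end{corollary}

In particular, for $S\le N$ the best efficient regret is $\min\{T,\sqrt{SNT}\}$ up to arbitrarily small powers of $T$, whereas exponential time achieves $\otil(\sqrt{NT})$.

\paragraph{Few distinct actions help.}
The hard benchmarks use polynomially many distinct actions. If this number $n$ is moderate, as in the setting of~\citep{BW02,ZLDW19}, the same algorithm passes the threshold. It does not need to know which $n$ of the $K$ actions matter (see Appendix~\ref{app:few} for the proof).

\begin{theorem}
\label{thm:few}
Let $\delta\in(0,1/2)$ and $r=\lceil1/\delta\rceil$. With the lag tests, Algorithm~\ref{alg:main} ensures $\Reg(i_{1:T})=\otil(T^{1-\delta^2/8})$ for every benchmark with $z$ phrases and $n$ distinct actions such that $zn^2\le T^{1-2\delta}$.
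\end{theorem}

Some polynomial dependence on $n$ is needed here. Taking $\sigma=1/2$ and $\nu$ slightly above $1/2$ in Theorem~\ref{thm:lower} shows that, under Conjecture~\ref{con:pc}, $zn^2$ cannot be replaced by $zn^c$ for any $c<1$.

\section{Conclusion}

We extended long-term memory from recurring actions to recurring patterns. Efficient algorithms can exploit such recurrence when the machine behind it has polynomially fewer than $\min\{S,\sqrt T\}$ states, and under the planted clique conjecture they cannot otherwise.

Our bounds do not determine the best regret exponent inside the region where memory helps. It is also open whether $n^2$ can be lowered to $n$ in Theorem~\ref{thm:few}, and where the threshold lies under bandit feedback.

\appendix

\section{Proofs for Section~\ref{sec:framework}}

Throughout, $\Lambda=\lfloor\log_2T\rfloor+1$.

\subsection{Proof of Lemma~\ref{lem:reduction}}
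\label{app:reduction}

\begin{proof}
We first check that $(v_t(i)-p_t(i))e_t(i)\le0$ for each $i$. If $\ellhat_t(i)=0$, then $e_t(i)\le0$ and $v_t(i)=Z_tp_t(i)\ge p_t(i)$. If $\ellhat_t(i)=1$, then $e_t(i)\ge0$, and either $v_t(i)\le0$, or $Z_t<1$ and $v_t(i)=Z_tp_t(i)$. In both cases $v_t(i)\le p_t(i)$.

All weights are positive, because $|\eta_jh_{t,j}^\top e_t|\le1/2$. Their sum $\Phi_t=\sum_jW_t(j)$ satisfies $\Phi_0=1$ and
\[
\Phi_t-\Phi_{t-1}=v_t^\top e_t\le p_t^\top e_t\le1 .
\]
Hence $\Phi_T\le T+1$ and $\sum_tp_t^\top e_t\ge\Phi_T-1\ge-1$.

The distribution $p_t$ is supported on minimizers of $\ellhat_t$. Therefore
\[
p_t^\top\ell_t-\ell_t(i_t)=\big(p_t^\top\ellhat_t-\ellhat_t(i_t)\big)+e_t(i_t)-p_t^\top e_t\le e_t(i_t)-p_t^\top e_t,
\]
and summing over $t$ proves the first claim.

For the second claim, use $W_T(j)\le T+1$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ to get
\[
\ln(J(T+1))\ge\eta_j\sum_th_{t,j}^\top e_t-\eta_j^2|\calI_j| .
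\]
It remains to rearrange, using $2\sqrt{|\calI_j|}\le1/\eta_j\le4\sqrt{|\calI_j|}$.
\end{proof}

\subsection{Auxiliary lemmas}

The tests control only products of residuals from distinct rounds. The first lemma removes repeated factors.

\begin{lemma}
\label{lem:moment}
For each $m$ there are coefficients $c_A\ge0$, indexed by the sets $A\subseteq[m]$ with $1\le|A|\le2r$, such that $\sum_Ac_A\le m^{2r}$ and, for all $y\in[-1,1]^m$,
\[
\Big(\sum_{b=1}^my_b\Big)^{2r}\le(rm)^r+\sum_Ac_A\prod_{b\in A}y_b .
\]
\end{lemma}

\begin{proof}
Let $\xi_b\in\{\pm1\}$ be independent with $\E[\xi_b]=y_b$. Let $c_A$ count the words in $[m]^{2r}$ whose letters of odd multiplicity are exactly those in $A$. By Jensen's inequality and $\xi_b^2=1$,
\[
\Big(\sum_by_b\Big)^{2r}\le\E\Big[\Big(\sum_b\xi_b\Big)^{2r}\Big]=c_\emptyset+\sum_{A\ne\emptyset}c_A\prod_{b\in A}y_b .
\]
Every word counted by $c_\emptyset$ arises by pairing the $2r$ positions and giving each pair a letter. So $c_\emptyset\le1\cdot3\cdots(2r-1)\cdot m^r\le(rm)^r$, by the AM-GM inequality.
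\end{proof}

The next lemma bounds the residuals along runs of the machine. To avoid a loss at the endpoints of the runs, it averages over windows at every scale, in the manner of~\citep{GRR70}.

\begin{lemma}
\label{lem:intervals}
Suppose~\eqref{eqn:lag} holds, and fix an $(S,N)$-sequence. Take at most $S'$ disjoint intervals of total length $V$, each contained in a segment. The sum of $e_t(i_t)$ over these intervals is at most
\[
\Lambda\Big(N^{\frac1{2r}}\sqrt{2r\Lambda S'T}+(N\Gamma)^{\frac1{2r}}\sqrt T\,V^{\frac12-\frac1{4r}}\Big).
\]
\end{lemma}

\begin{proof}
\textbf{First step: sliding a word.}
Let $L=2^k\le T$. For a state $x$ and $1\le t\le T-L+1$, put
\[
X_t(x)=\sum_{b=0}^{L-1}e_{t+b}\big(o(f^b(x))\big),\qquad M_k(t)=\max_{x\in[N]}|X_t(x)| .
\]
Apply Lemma~\ref{lem:moment} to $X_t(x)$, sum over $t$, and bound the term of each set $A$ by~\eqref{eqn:lag}. This gives $\sum_tX_t(x)^{2r}\le T(rL)^r+L^{2r}\Gamma\sqrt T$. Summing over $x$ and taking roots,
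\begin{equation}
\label{eqn:Mk}
\Big(\sum_tM_k(t)^{2r}\Big)^{\frac1{2r}}\le(NT)^{\frac1{2r}}\sqrt{r2^k}+2^k(N\Gamma)^{\frac1{2r}}T^{\frac1{4r}} .
\end{equation}
If the window of length $2^k$ starting at $t$ lies in one segment, the sum of $e_s(i_s)$ over it equals $X_t(x_t)$ and is at most $M_k(t)$.

\textbf{Second step: writing intervals as averages of windows.}
Cut each interval greedily into pieces whose lengths have the form $2^h-1$. The longest possible piece takes at least half of what remains, so there are at most $S'\Lambda$ pieces in total.

Fix a piece of length $m=2^h-1$, and let $Y(b)$ be the sum of $e_t(i_t)$ over its first $b$ rounds. For $0\le k\le h$ define
\[
A_k=2^{-k}\sum_{b=0}^{2^k-1}Y(b),\qquad B_k=2^{-k}\sum_{b=0}^{2^k-1}Y(m-b).
\]
Then $A_0=0$, $B_0=Y(m)$ and $A_h=B_h$. Telescoping gives
\begin{align*}
Y(m)&=\sum_{k=0}^{h-1}\big[(A_{k+1}-A_k)+(B_k-B_{k+1})\big]\\
&=\sum_{k=0}^{h-1}2^{-k-1}\sum_{b=0}^{2^k-1}\Big[\big(Y(b+2^k)-Y(b)\big)+\big(Y(m-b)-Y(m-b-2^k)\big)\Big].
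\end{align*}
At scale $k$ this involves $2^{k+1}$ windows of length $2^k$ inside the piece, and no window appears more than twice. Let $\calT_k$ be the set of their starting times, over all pieces. Then $|\calT_k|\le\min\{V,2^{k+1}S'\Lambda\}$, and the sum in the statement is at most
\[
\sum_{k=0}^{\Lambda-1}2^{-k}\sum_{t\in\calT_k}M_k(t).
\]

\textbf{Third step: combining.}
By H\"older's inequality and~\eqref{eqn:Mk}, the $k$-th term is at most
\[
|\calT_k|^{1-\frac1{2r}}T^{\frac1{2r}}\cdot N^{\frac1{2r}}\sqrt{r2^{-k}}
\;+\;|\calT_k|^{1-\frac1{2r}}T^{\frac1{4r}}\cdot(N\Gamma)^{\frac1{2r}} .
\]
Since $|\calT_k|\le V\le T$, we have
\[
|\calT_k|^{1-\frac1{2r}}T^{\frac1{2r}}\le\sqrt{|\calT_k|T}\le\sqrt{2^{k+1}S'\Lambda T}
\qquad\text{and}\qquad
|\calT_k|^{1-\frac1{2r}}T^{\frac1{4r}}\le\sqrt T\,V^{\frac12-\frac1{4r}} .
\]
Summing over $k$ completes the proof.
\end{proof}

The last lemma is the known string attractor property of LZ77~\citep{KP18}.

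\begin{lemma}
\label{lem:attractor}
If $i_{1:T}$ has $z$ phrases, then for each $L\ge1$ it has at most $z$ substrings of length less than $2L$ such that every substring of length at most $L$ occurs in one of them.
\end{lemma}

\begin{proof}
The leftmost occurrence of a substring contains the last position of some phrase. Otherwise it would lie inside a phrase of length at least two, and would therefore also occur earlier. For each phrase, take the positions within distance $L-1$ of its last position.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lag} and Corollary~\ref{cor:applications}}
\label{app:lag}

\begin{proof}[Proof of Theorem~\ref{thm:lag}]
By Lemma~\ref{lem:reduction} it suffices to bound $\sum_te_t(i_t)$. Within a segment, the visits to a given state form a progression. So $[T]$ splits into at most $SN$ progressions on which $i_t$ is constant. Inequality~\eqref{eqn:lag} with $k=1$ and the Cauchy--Schwarz inequality give $\sum_te_t(i_t)\le\Gamma\sqrt{SNT}$. The second bound is Lemma~\ref{lem:intervals} applied to the segments, with $S'=S$ and $V=T$.
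\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:applications}]
For a Markov chain with transition probabilities $\pi(\cdot\mid x)$, let $f(x)$ be a most likely successor of $x$. Then $1-\pi(f(x)\mid x)\le-\ln\pi(f(x)\mid x)$, which is at most the entropy of $\pi(\cdot\mid x)$. By the chain rule for entropy, the expected number of jumps is at most $H$. Apply Theorem~\ref{thm:lag} to each realization and use Jensen's inequality.

For the second claim, take $L=\lceil T^\delta\rceil$ in Lemma~\ref{lem:attractor}. Form a machine with one state for each position of each of the resulting substrings. Let $f$ advance by one position and fix the last position of each substring. Cutting $[T]$ into intervals of length at most $L$ shows that the benchmark is an $(S,N)$-sequence with $S\le2T^{1-\delta}$ and $N\le2zL\le4T^{1/2-\delta}$. Since $1/\delta\le r\le2/\delta$, the two terms in the second bound of Theorem~\ref{thm:lag} are $\order(T^{1-\delta/4})$ and $\order(T^{1-\delta^2/4})$.
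\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:cycle}

\begin{proof}
The proof of Theorem~\ref{thm:lag} still applies. Together with $\Reg(i_{1:T})\le T$, it gives the bound $\otil(\sqrt{TU})$, and it gives the second bound when $SN\ge T$. So assume $U=SN<T$. We must show that
\begin{equation}
\label{eqn:goal}
\sum_te_t(i_t)=\otil\Big(N^{\frac1{2r}}\sqrt{ST}+\sqrt{SNT}\,(N/S)^{\frac1{4r}}\Big).
\end{equation}

\textbf{First step: what a cycle test guarantees.}
Fix a cycle test with positive sign, and let
\[
F=\sum_Q\sum_{\phi\in\Z_P}\prod_{b=1}^k\bar e_Q(\phi+d_b,a_b),
\]
where $Q$ ranges over the $(P,R)$-blocks. Let $F_t$ be the value of $F$ when all residuals after round $t$ are replaced by zero. Thus $F_0=0$ and $F_T=F$.

Each partial folded residual sums over a progression with at most $R$ terms, or over no terms. By~\eqref{eqn:lag}, the clipping in $\bar e_Q^{<t}$ is therefore never active. Because the $d_b$ are distinct, a round $t\in Q$ enters exactly $k$ of the products, those with $\phi=t-d_b$, and it enters each through a single factor. Hence $F_t-F_{t-1}=\frac{k}{\Gamma\sqrt R}h_t^\top e_t$. Lemma~\ref{lem:reduction}, applied to both signs, gives
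\begin{equation}
\label{eqn:cycle}
|F|\le2r\sqrt{T/R}.
\end{equation}

\textbf{Second step: cutting segments into blocks.}
In a segment, the orbit of the initial state reaches a cycle of $f$, of some length $P$, after at most $N-P$ steps. The $(P,1)$-blocks contained in the rest of the segment are consecutive. By the usual dyadic decomposition, their union splits into $(P,R)$-blocks with at most two blocks for each power of two $R$. Call these blocks \emph{used}.

The other rounds of the segment form at most two intervals, of total length at most $(N-P)+2P\le2N$. Apply Lemma~\ref{lem:intervals} to all of these leftover intervals, with $S'=2S$ and $V\le2SN$. Their contribution is within the bound~\eqref{eqn:goal}.

\textbf{Third step: moments over one cycle.}
Fix a cycle of length $P$ with actions $(w_s)_{s\in\Z_P}$ in cyclic order, and fix $R$. Put $X(Q,\phi)=\sum_{s\in\Z_P}\bar e_Q(\phi+s,w_s)$. There are at most $T/R$ pairs $(Q,\phi)$, so Lemma~\ref{lem:moment} and~\eqref{eqn:cycle} give
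\begin{equation}
\label{eqn:cycle_moment}
\sum_{Q,\phi}X(Q,\phi)^{2r}\le\frac TR(rP)^r+2rP^{2r}\sqrt{\frac TR}.
\end{equation}
For a used block let $\theta(Q)=|Q|^{-1/2}\sum_{t\in Q}e_t(i_t)$. If the benchmark follows our cycle on $Q$, then $i_t=w_{t-\phi}$ on $Q$ for some $\phi$, and $\theta(Q)=\Gamma X(Q,\phi)/\sqrt P$.

\textbf{Fourth step: summing over blocks.}
Divide the used blocks into $\Lambda$ groups according to the integer $m$ with $2^m\le|Q|<2^{m+1}$. Fix a nonempty group, let $q$ be its size, and put $\tau=T/2^m$. Each cycle appears in the group with at most one value of $R$, and for this value $T/R\le P\tau$. Each segment contributes at most two blocks, and the blocks are disjoint, so $q\le\min\{2S,\tau\}$.

The lengths of the cycles add up to at most $N$. Summing~\eqref{eqn:cycle_moment} over cycles, we obtain for this group
\[
\sum_Q\theta(Q)^{2r}\le\Gamma^{2r}\Big(r^rN\tau+2rN^{r+\frac12}\sqrt\tau\Big).
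\]
By H\"older's inequality, the contribution of the group is
\[
\sum_Q\sqrt{|Q|}\,\theta(Q)\le\Gamma\sqrt{\frac{2T}\tau}\;q^{1-\frac1{2r}}\Big(\sqrt r\,(N\tau)^{\frac1{2r}}+2\sqrt N\,(N\tau)^{\frac1{4r}}\Big).
\]
The right side is nonincreasing in $\tau$, so we may replace $\tau$ by $q$. The result is increasing in $q$, so we may then replace $q$ by $2S$. This bounds the contribution by
\[
\Gamma\Big(2\sqrt r\,N^{\frac1{2r}}\sqrt{ST}+4\sqrt{SNT}\,(N/S)^{\frac1{4r}}\Big).
\]
Summing over the $\Lambda$ groups proves~\eqref{eqn:goal}.
\end{proof}

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Negative results}
\label{app:lower}

As in~\citep{ACLR15,ABH26}, we use the gain of the learner to detect a planted structure. We first need a way to spread one bit over $R$ rounds.

\begin{lemma}
\label{lem:spread}
For each $R\ge1$ there are a number $\epsilon\ge1/(4\sqrt R)$ and efficiently samplable distributions $\mathcal D_{+},\mathcal D_{-}$ on $\{\pm1\}^R$ whose average is uniform, such that under $\mathcal D_+$ every $q\in[R]$ satisfies
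\[
0\le\E[y_q\mid y_1,\dots,y_{q-1}]\le2\epsilon
\qquad\text{and}\qquad
\E[y_q]\ge\epsilon/2 .
\]
\end{lemma}

\begin{proof}
Let $w=\lceil\sqrt{2R}\rceil\le2\sqrt R$ and $\epsilon=1/(2w)$. Let $\tau$ be the first $q$ with $|y_1+\dots+y_q|=w$, or $\infty$ if there is none. Put $F_q=\epsilon\sum_{s\le\min\{q,\tau\}}y_s$. Under the uniform distribution, $F_q$ is a martingale with $|F_q|\le1/2$.

Define $\mathcal D_\pm(y)=2^{-R}(1\pm F_R)$. A prefix of length $q$ has probability $2^{-q}(1\pm F_q)$, so both distributions can be sampled symbol by symbol. Under $\mathcal D_+$, the conditional mean of $y_q$ is $\epsilon\one\{\tau\ge q\}/(1+F_{q-1})\in[0,2\epsilon]$. Its unconditional mean is $\epsilon$ times the uniform probability of $\{\tau\ge q\}$. By Kolmogorov's maximal inequality, this probability is at least $1-R/w^2\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Decreasing $\gamma$ strengthens the claim, so assume $\gamma<\min\{\sigma,1/2\}$. Set
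\[
L=\lfloor N^{1-\gamma}\rfloor,\quad g=\lfloor N/L\rfloor,\quad D=gL,\quad
B=\min\{S,N,\lfloor T/L\rfloor\},\quad R=\lfloor T/(BL)\rfloor,\quad T'=BLR .
\]
Then $N/2\le D\le N$ and $T/2\le T'\le T$. Also $B\ge g$ for large $T$, and $L/g\to\infty$. Take $\epsilon$ from Lemma~\ref{lem:spread}. Since $BL\ge\frac12\min\{T,\min\{S,N\}N^{1-\gamma}\}$,
\[
\frac{\epsilon T'}{24}\ge\frac{\sqrt{BLT'}}{96}\ge\frac1{192}\min\Big\{T,\sqrt{T\min\{S,N\}N^{1-\gamma}}\Big\}.
\]
Suppose that, for infinitely many $T$, an efficient algorithm has expected regret at most $\epsilon T'/24$ on every loss sequence, against every $(S,N)$-sequence with $N+3S$ phrases. We will contradict Conjecture~\ref{con:pc}.

\textbf{The losses.}
A \emph{table} is a $\pm1$ matrix with rows $[B]\times\Z_L$ and columns $\Z_L\times[D]$. A \emph{null} table has independent uniform entries. In a \emph{planted} table, each row and each column is marked independently with probability $1/D$. Entries whose row and column are both marked equal $+1$, and the others are independent and uniform.

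Given $g$ independent tables, replace each entry $\pm1$ by an independent string from $\mathcal D_\pm$. Conditionally on the marks, the strings are independent. A string has law $\mathcal D_+$ if its row and column are marked, and is uniform otherwise.

Index $D^2\le K$ of the actions by $(c,j,d)\in[g]\times\Z_L\times[D]$. Index the first $T'$ rounds lexicographically by $(b,q,s)\in[B]\times[R]\times\{0,\dots,L-1\}$, and call the rounds with a given $b$ an \emph{epoch}. In round $t=(b,q,s)$, the \emph{gain} $y_t(c,j,d)$ is the $q$-th symbol of the string in table $c$, row $(b,s-j)$ and column $(j,d)$. All other actions, and all rounds after $T'$, have gain zero. The losses are $\ell_t(i)=(1-y_t(i))/2$.

Every symbol is used exactly once, and each string is read in order. So, given the marks and all earlier gains, the mean of $y_t(c,j,d)$ lies in $[0,2\epsilon]$. This mean is zero unless table $c$ has a marked row in the current epoch.

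\textbf{The benchmark.}
Suppose that all $g$ tables are planted. The machine has the $D\le N$ states $(c,j)\in[g]\times\Z_L$, with $f(c,j)=(c,j+1)$. State $(c,j)$ outputs $(c,j,d)$, where $d$ is the first index for which column $(j,d)$ is marked in table $c$, or $d=1$ if there is none.

For epoch $b$, take the first pair $(c,\phi)$ such that row $(b,\phi)$ is marked in table $c$, or $(1,0)$ if there is none. In round $(b,q,s)$ the state is $(c,s-\phi)$. Jumps occur only between epochs, so this is an $(S,N)$-sequence.

To count phrases, write the first $L$ rounds of an epoch as $L$ single symbols if its cycle has not been used before. Otherwise they are a rotation of an earlier period and take at most two phrases. The rest of the epoch takes at most one phrase. The total is at most $gL+3B\le N+3S$.

During epoch $b$ the benchmark reads row $(b,\phi)$ of table $c$. This row is marked with probability $1-(1-1/D)^D\ge1-1/e$. Given all row marks, the column that it reads in any fixed round is marked with the same probability. By Lemma~\ref{lem:spread}, the expected gain of the benchmark is at least $(1-1/e)^2\epsilon T'/2\ge\epsilon T'/6$. Regret is half the difference in gains, so the expected gain of the algorithm is at least $\epsilon T'/12$.

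\textbf{Testing a single table.}
Let $G_c$ be the total gain that the algorithm collects from actions of table $c$. Let $C$ be independent and uniform on $[g]$, and put $\mu=\epsilon T'/g$. We have just shown that $\E[G_C]\ge\mu/12$ when all tables are planted. Note also that
\begin{equation}
\label{eqn:snr}
\frac{\mu^2}{T'}\ge\frac{BL}{16g^2}\ge\frac L{16g}\to\infty .
\end{equation}

Let $Y_c$ be the number of marked rows in table $c$. It is binomial with mean $B/g\ge1$, so $\E[Y_c^2]\le2(B/g)^2$. The algorithm chooses $I_t$ before it sees the gains of round $t$. Hence $G_c$ is the sum of a martingale with second moment at most $T'$ and a compensator lying in $[0,2\epsilon LRY_c]$. For large $T$ this gives
\[
\E[G_C^2]\le2T'+16\mu^2\le17\mu^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\frac\mu{12}\le\E[G_C]\le\frac\mu{24}+\sqrt{17\mu^2\Pr[G_C>\mu/24]},
\]
and so $\Pr[G_C>\mu/24]\ge10^{-4}$.

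Now suppose instead that table $C$ is null and the others are planted. Then $G_C$ has no compensator. By Chebyshev's inequality and~\eqref{eqn:snr}, $\Pr[G_C>\mu/24]\le576\,T'/\mu^2\to0$.

We can therefore test a given table as follows. Place it at a random index $C$, sample $g-1$ planted tables, run the algorithm on the resulting losses, and accept if $G_C>\mu/24$. This test takes time polynomial in $T$ and has advantage at least $10^{-4}-o(1)$. (Sampling with rational probabilities adds a negligible error.)

\textbf{From graphs to tables.}
Let $k=\lceil N^{1-\gamma/2}\rceil$ and $M=kD$. For any fixed $\beta\in\big(\frac{2-\gamma}{4-\gamma},\frac12\big)$ we have $k\le M^\beta$ when $T$ is large. Moreover, $T$ is polynomial in $M$.

Given a graph on $M$ vertices, fix disjoint sets of $BL$ and $LD$ vertices, and form the table of signed adjacencies between them. Under $\calG(M,0)$ this table is null. Under $\calG(M,k)$, mark the chosen vertices that belong to the clique. The marks are $m=BL+LD\le2N^{2-\gamma}=o(M)$ draws without replacement from an urn with $M$ balls of two colors. By~\citep[Theorem~4]{DF80}, such draws are within total variation distance $4m/M$ of draws with replacement. Since $k/M=1/D$, the table is within distance $o(1)$ of a planted table. The test above thus contradicts Conjecture~\ref{con:pc}.
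\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
(1) Suppose $\nu<\min\{\sigma,1/2\}$. Up to a constant, the expression in~\eqref{eqn:main} divided by $\sqrt{TU}$ equals
\[
T^{\frac\nu{2r}-\frac12\min\{1-\sigma,\,\nu\}}+T^{-\frac1{4r}\min\{1-2\nu,\,\sigma-\nu\}} .
\]
Both exponents are negative for a large enough constant $r$. If instead $\nu\ge\min\{\sigma,1/2\}$, then $N^2=\Omega(U)$. Theorem~\ref{thm:lower} then gives regret $\Omega(\sqrt{TU}\,N^{-\gamma/2})$ for every $\gamma>0$.

(2) If $\nu<1-\sigma$, use the first bound of Theorem~\ref{thm:lag}. If $\nu<1/2$, use the second bound with $r>\nu/(1-\sigma)$. If $\nu>\max\{1/2,1-\sigma\}$, then $\min\{\sigma,\nu\}+(1-\gamma)\nu>1$ for small $\gamma$, and Theorem~\ref{thm:lower} gives regret at least $T/200$.

(3) The positive part is in Corollary~\ref{cor:applications}. For the negative part, apply Theorem~\ref{thm:lower} with $\sigma=1/2$, with $1/2<\nu<\min\{\zeta,1\}$, and with small $\gamma$. The regret is at least $T/200$, and $N+3S\le T^\zeta$ for large $T$.
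\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}
\label{app:few}

\begin{proof}
In Lemma~\ref{lem:intervals} we took powers of a sum over the positions of a word. Here we take powers of a sum over its occurrences.

Let $L=\lceil n^2T^\delta\rceil\le2T^{1-\delta}$. Cut $[T]$ into intervals of length $L$. The fewer than $L$ remaining rounds contribute at most $L$ to $\sum_te_t(i_t)$. Assign each interval to an occurrence of its actions in one of the $z$ substrings from Lemma~\ref{lem:attractor}.

Fix one such substring $w$, and suppose that $m$ intervals are assigned to it. Interval $b$ matches a set $\calI_b$ of $L$ consecutive positions of $w$, with position $x$ played in round $x+d_b$. Let $y_b(x,i)=e_{x+d_b}(i)$ if $x\in\calI_b$, and $y_b(x,i)=0$ otherwise. Put $Y(x,i)=\sum_{b=1}^my_b(x,i)$. The $m$ intervals contribute exactly $\sum_xY(x,w_x)$.

Let $A\subseteq[m]$ with $1\le|A|\le2r$. The product $\prod_{b\in A}y_b(x,i)$ vanishes unless $x\in\bigcap_{b\in A}\calI_b$. If this intersection is nonempty, it is an interval, and the shifts $d_b$ for $b\in A$ are distinct because different intervals occupy different rounds. So~\eqref{eqn:lag} applies, and Lemma~\ref{lem:moment} gives for each action $i$
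\[
\sum_xY(x,i)^{2r}\le2L(rm)^r+m^{2r}\Gamma\sqrt L .
\]
Every $w_x$ is one of the $n$ actions of the benchmark. Summing over these actions and applying H\"older's inequality,
\[
\sum_xY(x,w_x)\le2L\,n^{\frac1{2r}}\Big(\sqrt{rm}+m\big(\Gamma/\sqrt L\big)^{\frac1{2r}}\Big).
\]
Over the $z$ substrings, the values of $m$ sum to at most $T/L$, and their square roots sum to at most $\sqrt{zT/L}$. By Lemma~\ref{lem:reduction},
\[
\Reg(i_{1:T})\le1+L+2n^{\frac1{2r}}\sqrt{rzLT}+2T\big(n\Gamma/\sqrt L\big)^{\frac1{2r}} .
\]
We have $zL\le2T^{1-\delta}$, and $n\le\sqrt T$ gives $n^{1/(2r)}\le T^{\delta/4}$. So the third term is $\otil(T^{1-\delta/4})$. Finally, $n/\sqrt L\le T^{-\delta/2}$ and $r\le2/\delta$, so the last term is $\otil(T^{1-\delta^2/8})$.
\end{proof}

\end{document}
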